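# The Exact Age Cost of Logarithmic Regret for Horizon-Free Scheduling in Fully-Connected Non-Fading Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's LAES scheduler adds the age of each link to $\eta$ times its Upper Confidence Bound (UCB) estimate. Its guarantees trade age against regret only down to regret of order $\sqrt{T\log T}$. We determine the tradeoff at logarithmic regret for policies that do not know the horizon $T$, in fully-connected non-fading networks with a unique best link and mean rewards in $(0,1)$. Our measure, *staleness*, is the running average age divided by $T/2$ and averaged over $\log T$. We show that a link served $(\log T)/d$ times in expectation has asymptotic staleness at least $1-(1-e^{-d})/d$. LAES attains this bound with $\eta_t=t(\log t)^\beta$, $0<\beta<1$, while keeping the leading regret constant of UCB. For Bernoulli rewards, its KL-UCB version attains the Lai–Robbins bound and the staleness bound together, and tuned versions attain the whole Pareto frontier of consistent policies. We also find the exact staleness of the standard algorithms. As a Bernoulli gap $\Delta$ vanishes, UCB and KL-UCB exceed the optimum by a factor of order $1/\Delta$, and Thompson sampling by a factor tending to four.

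## I. Introduction

A controller that collects packets from several sensing sources has to learn which source is most valuable, and it also needs recent information from the others. Li [1] posed this as a bandit problem with an Age-of-Information (AoI) objective and proposed the Learning-based Age-Efficient Scheduling (LAES) Algorithm. For $N$ mutually interfering non-fading links, LAES has running average total age $O(N^2(\eta+1))$ and regret $O(NT/\eta+\sqrt{NT\log T})$.

These bounds do not reach the logarithmic regret that is possible on a fixed instance. The regret bound stops improving near $\eta=\sqrt T$, and the age bound is trivial for $\eta\ge T$. The simulations in [1] show that the age under UCB keeps growing. They do not tell us how much of this growth is unavoidable, or whether the age term can still help once the leading regret constant must equal that of UCB.

We answer both questions for *horizon-free* policies, which use one rule for all $T$. We work in the fully-connected non-fading network of [1], with a unique best link and means in $(0,1)$. The *staleness* of a link is its running average age divided by $T/2$, averaged over $\log T$. Our contributions are the following.

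- We prove that a link served $(\log T)/d$ times in expectation has asymptotic staleness at least $G(d)=1-(1-e^{-d})/d$ (cf. Proposition 1). For Bernoulli rewards, this gives a lower bound on the regret–age frontier of consistent policies.

- We show that LAES with $\eta_t=t(\log t)^\beta$, $0<\beta<1$, meets this bound and has the leading regret constant of UCB (cf. Proposition 2). For Bernoulli rewards, its KL-UCB version is asymptotically optimal in regret, and no consistent horizon-free policy with that regret constant is fresher. Tuning its confidence widths to the instance gives every other point of the frontier.

- We find the exact staleness of UCB and KL-UCB, and show that LAES has that same staleness when $\beta>1$ (cf. Proposition 3). For a small Bernoulli gap $\Delta$ it has order $\Delta$, whereas the optimum has order $\Delta^2$.

- We find the exact staleness of Bernoulli Thompson sampling (cf. Proposition 4). It is strictly suboptimal, by a factor tending to four as the gap vanishes.

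Section II discusses earlier work and Section III gives the model. Section IV states the results, Section V evaluates them on an example, and Section VI concludes. Complete proofs are in the appendices.

## II. Related Work and Context

**(a) Multi-Armed Bandit:** Lai and Robbins [2] determined how often a consistent policy must play a suboptimal arm. UCB [3] has the right order, and KL-UCB [4] and Thompson sampling [5] have the right constant for Bernoulli rewards; see [6]. Age depends also on *when* these plays occur.

The closest work on that question is by Fan and Glynn [7] and Boone [8]. The former prove strong laws and central limit theorems for the regret of UCB and Thompson sampling by studying the times of suboptimal plays. The latter shows that index policies play a suboptimal arm in arbitrarily long bursts, while Thompson sampling does not. Propositions 3 and 4 give the exact cost in age of these behaviors. Oksanen and Koivunen [9] use a recency bonus to space suboptimal plays geometrically and obtain regret of logarithmic order. To our knowledge, none of these works gives an age lower bound or a policy attaining one.

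**(b) Age of Information:** Wu and Li [10] add fairness constraints to LAES, and Steiger and Li [11] use head-of-line ages. Huang et al. [12] measure regret against an age-constrained benchmark. All three regret bounds contain a term of order $\sqrt{T\log T}$. In AoI bandits [13], [14], the unknown quantities are channel reliabilities and the age itself is the loss. The convexity argument that favors equally spaced updates is standard (e.g., [15]), and we apply it on a logarithmic time axis.

**(c) Our Design Philosophy:** UCB serves a poor link when $\log t$ catches up with the evidence against that link. This evidence moves like a random walk with drift of order $\Delta^2$ and steps of order $\Delta$, so the gaps between services are set mostly by noise. A small age term lets the scheduler hold a reserve of evidence, of order $(\log t)^{1-\beta}$. For $0<\beta<1$, the reserve is large enough to absorb the noise and too small to change the regret constant. The proofs use ideas from nonlinear renewal theory [16] and stochastic approximation [17].

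## III. System Model

There are $N\ge2$ links, and exactly one is served in each slot $t=0,1,\ldots$. Every transmission succeeds. Successive services of link $n$ give i.i.d. rewards distributed as $X_n\in[0,1]$, with mean $\mu_n$, independently across links. We assume $0<\mu_n<\mu_1<1$ for $n\ge2$ and write $\Delta_n\triangleq\mu_1-\mu_n$.

Let $H_n(t)$ be the number of services of link $n$ before slot $t$, and let $\bar\mu_n(t)$ be their sample mean. The regret is $\mathrm{Reg}(T)=\sum_{n\ge2}\Delta_n\mathbb E[H_n(T)]$. As in [1], the age starts at $Z_n(0)=0$, resets to one after a service, and otherwise grows by one. Define

$$
s_n(T)\triangleq\frac{2}{T^2}\sum_{t=0}^{T-1}\mathbb E[Z_n(t)],\qquad 
\bar s_n(T)\triangleq\frac1{\log T}\sum_{t=1}^{T}\frac{s_n(t)}t .
$$

The running average total age of [1] equals $\frac T2\sum_n s_n(T)$, and a link that is never served has $s_n(T)\to1$. We call $\bar s_n$ the *staleness* of link $n$. The logarithmic mean removes oscillations in $\log T$. If $s_n(T)$ converges, then $\bar s_n(T)$ has the same limit.

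Since $Z_1(t)\le1+\sum_{n\ge2}H_n(t)$, logarithmic regret implies $s_1(T)\to0$. Only the suboptimal links therefore matter.

All policies are horizon-free and may be randomized. A policy is *consistent* if its regret is $o(T^\epsilon)$ for every $\epsilon>0$ on every Bernoulli instance with means in $(0,1)$. Let $\mathrm{kl}$ be the Bernoulli relative entropy and put $\kappa_n\triangleq\mathrm{kl}(\mu_n,\mu_1)$. The Lai–Robbins bound [2] states that, for Bernoulli rewards, every consistent policy satisfies

$$
\liminf_{T\to\infty}\mathbb E[H_n(T)]/\log T\ge1/\kappa_n,\qquad n\ge2. \tag{1}
$$

Finally, let

$$
\phi(\delta)\triangleq\delta-1+e^{-\delta},\qquad G(\delta)\triangleq\phi(\delta)/\delta,\qquad G(\infty)\triangleq1 .
$$

The function $\phi$ is strictly convex, $G$ is increasing, and $G(\delta)\sim\delta/2$ as $\delta\to0$.

## IV. Algorithm Design and Performance Analysis

We begin with a limit that applies to every policy.

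**Proposition 1** [Lower Bound on Staleness]

*(i) There is an absolute constant $C$ such that, for every horizon-free policy, every link $n$ and every $T\ge2$,*

$$
\bar s_n(T)\ge G\!\left(\frac{\log T}{\mathbb E[H_n(T)]}\right)-\frac C{\log T}.
$$

*(ii) Suppose that rewards are Bernoulli and that a consistent horizon-free policy has $\limsup_T\mathrm{Reg}(T)/\log T\le r<\infty$. Then both $\liminf_T\sum_n\bar s_n(T)$ and $\limsup_T\sum_n s_n(T)$ are at least*

$$
F(r)\triangleq\min\Big\{\sum_{n\ge2}G(\delta_n):\ 0<\delta_n\le\kappa_n,\ \sum_{n\ge2}\frac{\Delta_n}{\delta_n}\le r\Big\}.
$$

*Proof:* On the axis $\log t$, a gap of length $\delta$ between services costs $\phi(\delta)$, and we apply convexity. See Appendix A. ∎

**Remark 1.** Logarithmic regret thus forces a running average age of order $T$ along a sequence of horizons. The restriction to horizon-free policies is necessary. A policy that knows $T$ can serve all links at $\lceil\log T\rceil$ equally spaced instants, which gives age $O(T/\log T)$ at an extra regret of $O(\log T)$.

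We next define the scheduler. Set $w_n(t)=1$ if $H_n(t)=0$, and otherwise set

$$
w_n(t)\triangleq\max\{y\in[\bar\mu_n(t),1]:\ H_n(t)D_n(\bar\mu_n(t),y)\le\ell(t)\}.
$$

We allow two choices of this estimate.

- **(H)** $D_n(x,y)=\frac23(y-x)^2$ and $\ell(t)=\log t$. This is exactly the UCB estimate of [1].
- **(KL)** $D_n=\mathrm{kl}/\alpha_n$ with constants $\alpha_n\ge1$, and $\ell(t)=\log(1+t\log^2t)$. With all $\alpha_n=1$, this is the KL-UCB estimate of [6, Ch. 10].

> **Algorithm 1: LAES with a growing parameter.** Fix $\beta>0$. Let $\eta_0=\eta_1=1$ and $\eta_t=t(\log t)^\beta$ for $t\ge2$. In slot $t$, serve a link that maximizes
> $$Z_n(t)+\eta_t w_n(t),$$
> breaking ties by a fixed rule. The value $\beta=\infty$ denotes the plain UCB rule, which maximizes $w_n(t)$.

For $n\ge2$, define

$$
d_n\triangleq D_n(\mu_n,\mu_1),\qquad a_n\triangleq\partial_xD_n(\mu_n,\mu_1)<0,\qquad Y^{(n)}\triangleq d_n+a_n(X_n-\mu_n).
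$$

The variable $Y^{(n)}$ is the evidence against link $n$ gained from one service.

Call link $n$ *non-resonant* if $X_n$ is not supported on an arithmetic progression, or if $X_n$ is Bernoulli and both $d_n/a_n$ and $d_n/a_n-\mu_n$ are irrational. The ratio $d_n/a_n$ is a nonconstant analytic function of $\mu_1$. Hence, for each $\mu_n$, the Bernoulli condition excludes only countably many values of $\mu_1$. We use non-resonance only to pass from $\bar s_n$ to $s_n$.

**Proposition 2** [Optimal Freshness of LAES] *Let $0<\beta<1$. Under Algorithm 1 with either estimate, every link $n\ge2$ satisfies*

$$
\frac{\mathbb E[H_n(T)]}{\log T}\to\frac1{d_n},\qquad \bar s_n(T)\to G(d_n).
$$

*The ratio of its consecutive service times converges to $e^{d_n}$ almost surely. If the link is non-resonant, then also $s_n(T)\to G(d_n)$.*

*Proof:* The rescaled deficit $\mu_1-w_n$ follows a stable stochastic approximation. Resampling finitely many rewards then shows that the phase of the schedule becomes uniform. See Appendices B and C. ∎

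**Remark 2.** Proposition 2 shows that Proposition 1 is asymptotically exact. For Bernoulli rewards, (KL) with all $\alpha_n=1$ needs no knowledge of the means. It attains the Lai–Robbins constant $r^*=\sum_{n\ge2}\Delta_n/\kappa_n$ and the least compatible staleness $F(r^*)=\sum_{n\ge2}G(\kappa_n)$.

For a given instance and $r>r^*$, take a minimizer $(\delta_n)$ in the definition of $F(r)$, and fix $\alpha_1=1$ and $\alpha_n=\kappa_n/\delta_n$. This policy is consistent by (9) below. On the given instance, its regret constant is at most $r$ and its total staleness tends to $F(r)$.

A slightly larger $\eta_t$ loses the benefit of the age term.

**Proposition 3** [Exact Staleness of UCB] *Let $1<\beta\le\infty$ and $n\ge2$. Let $\Lambda$ be the first positive value of a random walk started at zero with steps distributed as $Y^{(n)}$. Under Algorithm 1 with either estimate,*

$$
\frac{\mathbb E[H_n(T)]}{\log T}\to\frac1{d_n},\qquad 
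\bar s_n(T)\to\sigma_n\triangleq\frac{\mathbb E[\phi(\Lambda)]}{\mathbb E[\Lambda]} .
$$

*If the link is non-resonant, then also $s_n(T)\to\sigma_n$. Moreover,*

$$
G\big(\mathbb E[\max\{Y^{(n)},0\}]\big)\le\sigma_n\le G\big(d_n+|a_n|\mu_n\big). \tag{2}
$$

*Proof:* Up to vanishing errors, services occur when $\ell(t)$ reaches a running maximum of the evidence. We apply renewal theory to these maxima. See Appendix D. ∎

**Remark 3.** For Bernoulli rewards and KL-UCB, (2) and the inequality $\log x\ge1-1/x$ give

$$
G(\Delta_n)\le\sigma_n\le G\Big(\log\frac{1-\mu_n}{1-\mu_1}\Big).
$$

For Bernoulli rewards and (H), we get $G(\frac43\Delta_n\mu_n(1-\mu_n))\le\sigma_n\le G(2\Delta_n)$. In both cases, $\sigma_n=\Theta(\Delta_n)$ and $G(d_n)=\Theta(\Delta_n^2)$ as $\mu_n\uparrow\mu_1$. Moving $\beta$ from above one to below one therefore improves freshness by a factor of order $1/\Delta_n$, with no change in the leading regret constant.

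Our last result concerns Thompson sampling, which draws one sample from each posterior and serves the link with the largest sample.

**Proposition 4** [Exact Staleness of Thompson Sampling] *Consider Thompson sampling with uniform priors and Bernoulli rewards, and let $n\ge2$. Let $(W_j)$ be a random walk started at zero with steps $Y^{(n)}$, defined by (KL) with $\alpha_n=1$. Let $E_0,E_1,\ldots$ be independent unit exponential variables, independent of the walk, and put $R=\sum_{j\ge1}E_je^{-W_j}$. Then*

$$
\bar s_n(T)\to\frac1{\kappa_n}\mathbb E\big[\phi\big(\log(1+E_0/R)\big)\big]>G(\kappa_n).
$$

*The ratio of this limit to $G(\kappa_n)$ tends to $4$ as $\mu_n\uparrow\mu_1$ with $\mu_1$ fixed.*

*Proof:* The waiting times are asymptotically exponential, and their logarithmic means follow the walk. See Appendix E. ∎

Table I collects the small-gap behavior.

| Policy | $\lim\mathbb E[H_n(T)]/\log T$ | Limiting staleness |
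|---|---|---|
| UCB of [1] | $3/(2\Delta_n^2)$ | $\Theta(\Delta_n)$ |
| LAES, (H), $0<\beta<1$ | $3/(2\Delta_n^2)$ | $\sim\Delta_n^2/3$ (optimal at this rate) |
| KL-UCB | $1/\kappa_n$ | $\Theta(\Delta_n)$ |
| Thompson sampling | $1/\kappa_n$ | $\sim2\kappa_n$ |
| LAES, (KL), $\alpha_n=1$, $0<\beta<1$ | $1/\kappa_n$ | $\sim\kappa_n/2$ (optimal at this rate) |

*Table I: Bernoulli rewards as $\mu_n\uparrow\mu_1$, where $\kappa_n\sim\Delta_n^2/(2\mu_1(1-\mu_1))$.*

## V. A Numerical Example

Take two Bernoulli links with means $0.51$ and $0.5$. At the Lai–Robbins regret constant, the least limiting staleness is $G(\kappa_2)\approx1.0\times10^{-4}$, and LAES attains it. By Remark 3, the staleness of KL-UCB is at least $4.98\times10^{-3}$.

With the estimate of [1], LAES gives about $3.3\times10^{-5}$, while UCB gives at least $1.66\times10^{-3}$. In both cases the age term gains a factor of at least $49$.

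These figures evaluate the limits above and are not simulations. We prove no rate of convergence, and the relevant time scale is $\log T$.

## VI. Conclusion

For horizon-free consistent policies in fully-connected non-fading networks with Bernoulli rewards and a unique best link, we found the exact frontier between logarithmic regret and staleness. LAES with KL-UCB estimates reaches it for $\eta_t=t(\log t)^\beta$ with $0<\beta<1$. UCB, KL-UCB and Thompson sampling miss the age bound by the factors computed above. The boundary case $\beta=1$ and the frontier under general interference remain open.

## Appendix A: Proof of Proposition 1

Fix a link $n$ and let $t_1<t_2<\cdots$ be its service slots. Put $\tau_0=0$ and $\tau_k=\log\max\{t_k,1\}$. For $\tau\ge0$, define

$$
U(\tau)\triangleq\tau-\max\{\tau_k:\tau_k\le\tau\},\qquad z(\tau)\triangleq\mathbb E[1-e^{-U(\tau)}].
$$

For real $t\ge1$, the age $Z_n(\lfloor t\rfloor+1)$ differs from $t(1-e^{-U(\log t)})$ by at most two. Hence

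$$
s_n(T)=2\int_0^{\log T}e^{-2(\log T-\tau)}z(\tau)\,d\tau+O(1/T). \tag{3}
$$

Taking the logarithmic mean and exchanging the order of integration gives

$$
\bar s_n(T)=\frac1{\log T}\int_0^{\log T}z(\tau)\,d\tau+O(1/\log T). \tag{4}
$$

The constants in both error terms are absolute. By (3), if $z(\tau)$ converges, then $s_n(T)$ has the same limit.

The services cut $[0,\log T]$ into $h=H_n(T)+1$ intervals, some possibly empty. If their lengths are $l_1,\ldots,l_h$, then

$$
\int_0^{\log T}(1-e^{-U(\tau)})\,d\tau\overset{(a)}=\sum_{i=1}^h\phi(l_i)\overset{(b)}\ge h\,\phi\Big(\frac{\log T}h\Big)=\log T\cdot G\Big(\frac{\log T}h\Big), \tag{5}
$$

where $(a)$ integrates over each interval and $(b)$ uses convexity. The function $c\mapsto G(1/c)=1-c+ce^{-1/c}$ is convex and 1-Lipschitz on $[0,\infty)$. Jensen's inequality and (4) now give part (i).

For part (ii), take horizons along which $\sum_n\bar s_n(T)$ tends to its lower limit. Pass to a subsequence along which $\mathbb E[H_n(T)]/\log T\to c_n$ for every $n\ge2$. Then $\sum_{n\ge2}\Delta_nc_n\le r$, and $c_n\ge1/\kappa_n$ by (1). Part (i) bounds the lower limit from below by $\sum_{n\ge2}G(1/c_n)\ge F(r)$. The claim for $s_n$ follows because a logarithmic mean cannot asymptotically exceed the upper limit of the sequence. ∎

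## Appendix B: Service Times under Algorithm 1

Fix $n\ge2$ and write $D,d,a$ for $D_n,d_n,a_n$. Let $b=\partial_yD(\mu_n,\mu_1)>0$. Denote the successive rewards of link $n$ by $X^1,X^2,\ldots$ and the mean of the first $k$ by $m_k$. Set $Y_k=d+a(X^k-\mu_n)$. We also write

$$
\delta_k=\tau_{k+1}-\tau_k,\qquad u_k=1-e^{-\delta_k},\qquad v_k=\mu_1-w_n(t_{k+1}),\qquad\lambda(\tau)=\ell(e^\tau).
$$

For both estimates, $\lambda'(\tau)\to1$. When $\beta=\infty$, all age terms below are zero.

**Lemma 1.** *For $0<\beta\le\infty$, we have $\mathbb E[H_n(T)]/\log T\to1/d$. Almost surely, $\tau_k/k\to d$ and $v_k\to0$, and for all large $k$,*

$$
\lambda(\tau_{k+1})=kD(m_k,\mu_1-v_k), \tag{6}
$$

$$
v_k\le u_k\tau_{k+1}^{-\beta}+k^{-2}, \tag{7}
$$

$$
v_k\ge u_k\tau_{k+1}^{-\beta}-k^{-2}\quad\text{if }\delta_k\ge k^{-2}. \tag{8}
$$

*Proof:* The algorithm maximizes $I_j(t)=w_j(t)+Z_j(t)/\eta_t$. The age term is at most $(\log t)^{-\beta}$, which tends to zero.

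*Step 1: upper bound on the count.* This follows the standard argument of [6, Ch. 10]. Fix $0<\epsilon<\Delta_n/3$. Hoeffding's bound [18] says that the mean of $k$ rewards of link 1 is at most $x\le\mu_1$ with probability at most $e^{-k\,\mathrm{kl}(x,\mu_1)}$. For $x\le\mu_1-\epsilon$, we have $\mathrm{kl}(x,\mu_1)\ge\mathrm{kl}(x,\mu_1-\epsilon)+2\epsilon^2$. Together with Pinsker's inequality, this gives

$$
\Pr\{w_1(t)<\mu_1-\epsilon,\ H_1(t)=k\}\le e^{-2k\epsilon^2}\times\begin{cases}t^{-3}&\text{for (H)},\\ (1+t\log^2t)^{-1}&\text{for (KL)}.\end{cases}
$$

The right side is summable over $k,t\ge1$.

If link $n$ is served in a sufficiently late slot with $w_1(t)\ge\mu_1-\epsilon$, then $w_n(t)\ge\mu_1-2\epsilon$. For $k=H_n(t)\ge1$, this requires either $m_k>\mu_n+\epsilon$ or $kD(\mu_n+\epsilon,\mu_1-2\epsilon)\le\ell(t)$. The expected number of indices $k$ of the first kind is finite. Thus, for all $T$,

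$$
H_n(T)\le Q_\epsilon+\frac{\ell(T)}{D(\mu_n+\epsilon,\mu_1-2\epsilon)},\qquad\mathbb E[Q_\epsilon]<\infty, \tag{9}
$$

where $Q_\epsilon$ does not depend on $T$. This step does not use uniqueness of the best link, so it also proves consistency.

*Step 2: lower bound on the count.* Apply (9) to all suboptimal links. Almost surely, $H_1(t)=t-O(\log t)$ and $Z_1(t)=O(\log t)$. Both $\bar\mu_1(t)-\mu_1$ and $w_1(t)-\bar\mu_1(t)$ are then $O(\sqrt{\log t/t})$, so

$$
I_1(t)=\mu_1+O(t^{-1/3}). \tag{10}
$$

In a late slot in which link 1 is served, $w_n(t)\le I_1(t)<1$. Hence $H_n(t)D(\bar\mu_n(t),I_1(t))\ge\ell(t)$. Such a slot occurs within $O(\log T)$ slots before every large $T$.

The function $D(x,y)$ is bounded for $x\in[0,1]$ and $y$ near $\mu_1$, so $H_n(t)\to\infty$. The strong law then gives $\liminf H_n(T)/\log T\ge1/d$. With (9) and Fatou's lemma, $H_n(T)/\log T\to1/d$ almost surely and in expectation. It follows that $\tau_k/k\to d$ and $w_n(t)\to\mu_1$. Since $\mu_1<1$, the inequality defining $w_n(t)$ is eventually an equality, which is (6).

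*Step 3: the service condition.* At slot $t_{k+1}$, we have

$$
\mu_1-v_k+u_k\tau_{k+1}^{-\beta}=I_n(t_{k+1})\ge I_1(t_{k+1}).
$$

Since $t_k$ grows exponentially in $k$, (10) gives (7).

If $\delta_k\ge k^{-2}$, then $t_{k+1}-t_k$ is exponentially large. Only $O(k)$ slots before $t_{k+1}$ go to suboptimal links. Hence link 1 is served in some slot $t\in(t_k,t_{k+1})$ with $t_{k+1}-t=O(k)$, and $I_n(t)\le I_1(t)$ in that slot. The count and sample mean of link $n$ are unchanged between $t$ and $t_{k+1}$. Since $b>0$, its index changes by $O(k/t)$. Now (10) gives (8). ∎

We need one more identity. Apply the mean value theorem to the function $(k,s)\mapsto kD(s/k,y)$. For some $x$ between $m_{k-1}$ and $m_k$,

$$
kD(m_k,y)-(k-1)D(m_{k-1},y)=D(x,y)+\partial_xD(x,y)(X^k-x)=Y_k+o(1). \tag{11}
$$

The last equality holds almost surely as $k\to\infty$ and $y\to\mu_1$.

## Appendix C: Proof of Proposition 2

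Lemma 1 gives the number of services.

*Step 1: the gaps converge.* Put $y_k=(kd)^\beta v_k$. By (7) and (8), $y_k\le u_k+o(1)$, with equality up to $o(1)$ unless $u_k<k^{-2}$. Therefore

$$
u_k=\max\{y_k,0\}+o(1). \tag{12}
$$

Subtract (6) at $k-1$ from (6) at $k$ and use (11). This gives

$$
(1+o(1))\delta_k=Y_k+o(1)-(b+o(1))\,k\,(v_k-v_{k-1}).
$$

Also, $y_k-y_{k-1}=(kd)^\beta(v_k-v_{k-1})+O(k^{\beta-1}|v_{k-1}|)$. Since $Y_k$ is bounded and $v_k\to0$, we obtain

$$
y_k-y_{k-1}=\gamma_k\big(Y_k-(1+o(1))\delta_k+o(1)\big),\qquad\gamma_k\triangleq d^\beta k^{\beta-1}/b. \tag{13}
$$

Let $y^*=1-e^{-d}$ and fix $0<\epsilon<y^*$. The map $u\mapsto-\log(1-u)$ has slope at least one. Thus (12) and (13) imply, for large $k$,

$$
\begin{aligned}
y_k\ge y^*+\epsilon&\ \Longrightarrow\ y_k-y_{k-1}\le\gamma_k(Y_k-d-\epsilon/4),\\
y_k\le y^*-\epsilon&\ \Longrightarrow\ y_k-y_{k-1}\ge\gamma_k(Y_k-d+\epsilon/4).
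\end{aligned} \tag{14}
$$

The variables $Y_i-d$ are independent and centered, and lie in an interval of length $|a|$. The sequence $\gamma_i$ decreases. By Hoeffding's lemma, for either sign,

$$
\exp\Big(\frac{\epsilon}{a^2\gamma_j}\sum_{i=j+1}^k\gamma_i\big(\pm(Y_i-d)-\epsilon/8\big)\Big),\qquad k\ge j,
$$

is a supermartingale. The probability that the sum ever exceeds $\epsilon/8$ is therefore at most $\exp(-\epsilon^2/(8a^2\gamma_j))$. This is summable in $j$ because $\beta<1$.

By the Borel–Cantelli lemma and (14), the following holds almost surely for all large $j$. If $y_i\ge y^*+\epsilon$ for all $j<i\le k$, then

$$
y_k\le y_j+\frac\epsilon8-\frac\epsilon8\sum_{i=j+1}^k\gamma_i .
$$

Since $\sum_i\gamma_i=\infty$, the sequence returns below $y^*+\epsilon$ infinitely often, and its late excursions stay below $y^*+2\epsilon$. The second line of (14) gives the symmetric statement. Hence $y_k\to y^*$, and $\delta_k\to d$ by (12).

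The equality in (5) now shows that the time average of $1-e^{-U}$ tends to $\phi(d)/d$ almost surely. Bounded convergence and (4) give $\bar s_n(T)\to G(d)$.

*Step 2: early rewards shift the schedule.* Fix $M$. Run the algorithm a second time, replacing $X^1,\ldots,X^M$ by independent copies and keeping all other rewards. Mark this run with primes. Let $\chi=\sum_{i\le M}(X'^i-X^i)$ and $\xi_k=\tau_k'-\tau_k$.

By Step 1 and (6)–(8), both runs almost surely satisfy

$$
\lambda(\tau_{k+1})=kD\big(m_k,\ \mu_1-(1-e^{-\delta_k})\tau_{k+1}^{-\beta}\big)+o(1).
$$

Subtract the two equations and apply the mean value theorem in the variables $(m_k,\delta_k,\tau_{k+1})$. The respective partial derivatives of the main term on the right are $k(a+o(1))$, $-B_k$ and $O(k^{-\beta})$, where $B_k>0$ and $B_k=\Theta(k^{1-\beta})$. Since $m_k'-m_k=\chi/k$ for $k\ge M$, we get

$$
(1+o(1))\xi_{k+1}+B_k(\xi_{k+1}-\xi_k)=a\chi+o(1).
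$$

Equivalently, $\xi_{k+1}=(1-\theta_k)\xi_k+\theta_k(a\chi+o(1))$ for large $k$, with $\theta_k\in(0,1)$ and $\sum_k\theta_k=\infty$. Therefore $\xi_k\to a\chi$.

*Step 3: the phase is uniform.* Both runs have gaps tending to $d$, so Step 2 gives $U(\tau)\equiv U'(\tau)+a\chi+o(1)$ modulo $d$. The primed run is independent of $X^1,\ldots,X^M$. Thus, for every integer $j\ne0$,

$$
\limsup_{\tau\to\infty}\big|\mathbb E[e^{2\pi\mathrm ijU(\tau)/d}]\big|\le\big|\mathbb E[e^{2\pi\mathrm ijaX_n/d}]\big|^M .
$$

For a non-resonant link, the right side tends to zero as $M\to\infty$. Hence $U(\tau)$ modulo $d$ converges to the uniform law. Since $0\le U(\tau)\le d+o(1)$, the variable $U(\tau)$ itself converges to the uniform law on $[0,d]$. Thus $z(\tau)\to G(d)$, and (3) completes the proof. ∎

## Appendix D: Proof of Proposition 3

Lemma 1 again gives the number of services.

*Step 1: services follow running maxima.* Let $L_k=kD(m_k,\mu_1)$ and $x_k=\lambda(\tau_{k+1})$. Since $\beta>1$, we have $k\tau_{k+1}^{-\beta}\to0$. By (6)–(8), $x_k\ge L_k-o(1)$, and $x_k=L_k+o(1)$ whenever $\delta_k\ge k^{-2}$. We claim that, almost surely,

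$$
x_k=\max_{j\le k}L_j+o(1). \tag{15}
$$

The lower bound holds because $x_k$ increases and the maximizing index tends to infinity. For the upper bound, let $j\le k$ be the last index with $\delta_j\ge j^{-2}$. This index tends to infinity because $\tau_k\to\infty$, and $x_k\le L_j+o(1)+2\sum_{i>j}i^{-2}$.

By (11), $L_k-L_{k-1}=Y_k+o(1)$. In particular, these increments are eventually at most $C_0\triangleq d+|a|+1$. Let $\widetilde U(x)$ be the distance from $x$ back to the last $x_k\le x$. The gaps are bounded and $\lambda'\to1$, so

$$
U(\tau)=\widetilde U(\lambda(\tau))+o(1). \tag{16}
$$

*Step 2: renewal facts.* The record values of a walk with steps $Y_k$, including its starting value zero, form a renewal process with increments distributed as $\Lambda$. Let $V(y)$ be the distance from $y\ge0$ back to the last record, and let $f(y)=\mathbb E[1-e^{-V(y)}]$. We use the following standard results [19, Chs. V, VI, VIII].

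- The renewal–reward theorem gives $\frac1y\int_0^yf\to\mathbb E[\phi(\Lambda)]/\mathbb E[\Lambda]=\sigma_n$.
- If the step law is not supported on any set $h\mathbb Z$, then neither is the law of $\Lambda$. In that case the key renewal theorem gives $f(y)\to\sigma_n$. Blackwell's theorem then shows that the expected number of records in $[y-\epsilon,y+\epsilon]$ tends to $2\epsilon/\mathbb E[\Lambda]$.

Non-resonance implies the hypothesis of the second item.

*Step 3: comparison with the walk.* Fix $J>C_0+1$ and $0<\epsilon<1$. For a level $x$, let $\nu$ be the first $k$ with $L_k>x$, and let $\rho=L_\nu-x$. Since $\nu$ is a stopping time, the walk $W_j=Y_{\nu+1}+\cdots+Y_{\nu+j}$ is independent of $\rho$, and its law does not depend on $x$. It passes $J+1$ after finitely many steps.

As $x\to\infty$, we have $\nu\to\infty$. By (11) and (15), with probability tending to one, $\rho\le C_0$ and

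$$
\Big|x_{\nu+j}-L_\nu-\max_{0\le i\le j}W_i\Big|\le\epsilon
$$

for all $j$ up to that passage. On this event, for every $y\in[C_0+1,J]$,

$$
|\widetilde U(x+y)-V(y-\rho)|\le\epsilon\quad\text{unless a record of $W$ lies within $\epsilon$ of }y-\rho. \tag{17}
$$

For a non-resonant link, take $y=J$. Let $x\to\infty$, then $J\to\infty$, and then $\epsilon\to0$. The second item of Step 2 gives $\mathbb E[1-e^{-\widetilde U(x)}]\to\sigma_n$. By (16) and (3), $s_n(T)\to\sigma_n$.

For an arbitrary link, integrate over $y$ instead. The exceptional values in (17) have expected total length at most $2\epsilon$ times the expected number of records in $[0,J+1]$. Let $x\to\infty$ and then $\epsilon\to0$. The first item of Step 2 gives

$$
\lim_{J\to\infty}\limsup_{x\to\infty}\Big|\frac1J\int_x^{x+J}\mathbb E[1-e^{-\widetilde U(y)}]\,dy-\sigma_n\Big|=0 .
$$

Since $\lambda'\to1$, (16) and (4) give $\bar s_n(T)\to\sigma_n$.

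*Step 4: the bounds.* We have $\max\{Y_1,0\}\le\Lambda\le d+|a|\mu_n$. Jensen's inequality gives $\sigma_n\ge G(\mathbb E[\Lambda])$, which proves the left side of (2). The right side follows from $\phi(\Lambda)=\Lambda G(\Lambda)$. ∎

## Appendix E: Proof of Proposition 4

Here $d=\kappa_n$. The step $Y_k$ equals $\log(\mu_n/\mu_1)$ if $X^k=1$, and $\log((1-\mu_n)/(1-\mu_1))$ if $X^k=0$.

*Step 1: the service probability.* Thompson sampling satisfies $\mathbb E[H_j(T)]/\log T\to1/\kappa_j$ for every $j\ge2$ [5]. Markov's inequality along powers of two and the Borel–Cantelli lemma give $H_j(t)\le\log^3t$ for all large $t$, almost surely.

Every link is served infinitely often. Indeed, each posterior either stops changing or concentrates at the true mean. A link whose posterior stopped changing would therefore have a service probability bounded away from zero, contradicting the conditional Borel–Cantelli lemma.

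After $k$ services, the posterior sample of link $n$ exceeds $y$ with probability

$$
q_k(y)=\Pr\{\mathrm{Bin}(k+1,y)\le km_k\},
$$

where $m_k$ is held fixed. Write $q_k=q_k(\mu_1)$ and note that $q_k\ge(1-\mu_1)^{k+1}$.

Consider a late slot $t$ with $H_n(t)=k\le\log^3t$. The same binomial identity and Hoeffding's inequality show that the sample of link 1 is within $t^{-1/3}$ of $\mu_1$, except with conditional probability $e^{-\Omega(t^{1/3})}=o(q_k)$. The samples of links other than $1$ and $n$ are below $\mu_1$ with conditional probability $1-o(1)$. Termwise comparison gives $q_k(\mu_1\pm t^{-1/3})=(1+o(1))q_k$. The samples are conditionally independent, so link $n$ is served with conditional probability

$$
p_t=(1+o(1))q_k .
$$

Read downward from the last term, the binomial terms in $q_k$ decay geometrically with limiting ratio $e^a<1$. Thus $q_k$ is asymptotic to a constant times its last term. Comparing these last terms for $k-1$ and $k$ gives

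$$
q_k/q_{k-1}=e^{-Y_k+o(1)} . \tag{18}
$$

*Step 2: the gaps.* By memorylessness, we may generate the services with i.i.d. unit exponential variables $E_k$ independent of the rewards. Specifically, $t_{k+1}$ is the first slot $t$ with $\sum_{s=t_k+1}^t-\log(1-p_s)\ge E_k$.

Eventually $k^{-2}\le E_k\le k$, while $1/q_k$ grows exponentially. Hence $t_{k+1}-t_k=(1+o(1))E_k/q_k$. It follows that $\tau_k/k\to d$ and

$$
\delta_k=\log\big(1+E_k/\widetilde R_k\big)+o(1),\qquad\widetilde R_k\triangleq\sum_{1\le j<k}E_j\,q_k/q_j .
$$

Extend $(E_j,Y_j)$ to an i.i.d. sequence indexed by $\mathbb Z$. For $|\epsilon|<d$, put

$$
R_k^{\epsilon}=\sum_{j<k}E_j\exp\Big(-\sum_{i=j+1}^k(Y_i-\epsilon)\Big).
$$

In these sums and in $\widetilde R_k$, the terms with $j$ below any fixed index contribute an exponentially small amount. The term $j=k-1$ is at least a constant times $k^{-2}$. Thus (18) gives, for $0<\epsilon<d$,

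$$
(1-o(1))R_k^{-\epsilon}\le\widetilde R_k\le(1+o(1))R_k^{\epsilon}.
$$

The sequences $\log(1+E_k/R_k^{\pm\epsilon})$ are stationary and ergodic. They are dominated by the integrable variables $\log(1+C'E_k/E_{k-1})$ for a constant $C'$. The function $\phi$ is increasing and 1-Lipschitz. Applying the ergodic theorem and letting $\epsilon\to0$, we obtain

$$
\frac1K\sum_{k\le K}\phi(\delta_k)\to\mathbb E[\phi(\delta)]\quad\text{almost surely},\qquad\delta\triangleq\log(1+E_0/R).
$$

By (4), (5) and $\tau_k/k\to d$, the staleness tends to $\mathbb E[\phi(\delta)]/d$. The same argument with the identity function in place of $\phi$ shows that $\mathbb E[\delta]=d$. Since $\delta$ is not constant, strict convexity shows that the limit exceeds $G(d)$.

*Step 3: small gaps.* As $\mu_n\uparrow\mu_1$, we have $d\to0$, $\mathrm{Var}(Y_1)\sim2d$ and $a^2=O(d)$. By the functional central limit theorem, $W_{\lfloor x/d\rfloor}$ converges in law to $x+\sqrt2B(x)$ on compact intervals, where $B$ is standard Brownian motion.

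The supermartingale bound used in Appendix C shows that $W_j\ge jd/2$ for all $j>K/d$, except with probability $e^{-\Omega(K)}$, uniformly for small $d$. On that event, the terms with $j>K/d$ contribute $O(e^{-K/2})$ in expectation to $d\cdot R$. With the law of large numbers for $(E_j)$, this gives

$$
d\cdot R\ \Rightarrow\ \int_0^\infty e^{-x-\sqrt2B(x)}\,dx .
$$

Dufresne's identity [20] states that this integral has the law of $1/E'$, where $E'$ is a unit exponential variable. Hence $\phi(\delta)/d^2\Rightarrow(E_0E')^2/2$, with $E_0$ and $E'$ independent.

To pass to expectations, note that

$$
\frac{\phi(\delta)}{d^2}\le\frac{E_0^2}{2(d\cdot R)^2},\qquad d\cdot R\ge\exp\Big(-\max_{j\le1/d}W_j\Big)\cdot d\sum_{1\le j\le1/d}E_j .
$$

The maximum has uniformly sub-Gaussian upper tails by Hoeffding's maximal inequality. The last factor is an independent scaled gamma variable, whose inverse fourth moment is bounded for small $d$. Thus $\phi(\delta)/d^2$ is bounded in $L^2$, and

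$$
\mathbb E[\phi(\delta)]/d^2\to\tfrac12\mathbb E[E_0^2]\,\mathbb E[E'^2]=2 .
$$

The limiting staleness is therefore asymptotic to $2d$, while $G(d)\sim d/2$. ∎

## References

[1] B. Li, "Efficient learning-based scheduling for information freshness in wireless networks," *IEEE INFOCOM*, 2021; arXiv:2101.00257.

[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, vol. 6, 1985.

[3] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, 2002.

[4] A. Garivier and O. Cappé, "The KL-UCB algorithm for bounded stochastic bandits and beyond," *COLT*, 2011.

[5] E. Kaufmann, N. Korda, and R. Munos, "Thompson sampling: An asymptotically optimal finite-time analysis," *ALT*, 2012.

[6] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

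[7] L. Fan and P. W. Glynn, "The typical behavior of bandit algorithms," arXiv preprint, 2022.

[8] V. Boone, "The sliding regret in stochastic bandits: Discriminating index and randomized policies," arXiv:2311.18437, 2023.

[9] J. Oksanen and V. Koivunen, "An order optimal policy for exploiting idle spectrum in cognitive radio networks," *IEEE Transactions on Signal Processing*, vol. 63, 2015.

[10] X. Wu and B. Li, "On the regularity and fairness of combinatorial multi-armed bandit," arXiv:2509.12457, 2025.

[11] J. Steiger and B. Li, "On the robustness of age for learning-based wireless scheduling in unknown environments," arXiv:2601.05956, 2026.

[12] Z. Huang et al., "AoI-constrained bandit: Information gathering over unreliable channels with age guarantees," arXiv:2112.02786, 2021.

[13] S. Fatale, K. Bhandari, U. Narula, S. Moharir, and M. K. Hanawal, "Regret of age-of-information bandits," arXiv:2001.09317, 2020.

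[14] E. U. Atay, I. Kadota, and E. Modiano, "Aging bandits: Regret analysis and order-optimal learning algorithm for wireless networks with stochastic arrivals," arXiv:2012.08682, 2020.

[15] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Transactions on Networking*, vol. 26, 2018.

[16] M. Woodroofe, *Nonlinear Renewal Theory in Sequential Analysis*. SIAM, 1982.

[17] H. Robbins and S. Monro, "A stochastic approximation method," *Annals of Mathematical Statistics*, vol. 22, 1951.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 1963.

[19] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[20] D. Dufresne, "The distribution of a perpetuity, with applications to risk theory and pension funding," *Scandinavian Actuarial Journal*, 1990.
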